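# How many observations does the nonnegative adaptive elastic-net need to select every sparse model?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Selection consistency of the nonnegative lasso and of its adaptive and elastic-net versions rests on conditions that involve the unknown support. We ask when one $n\times p$ design can work for every nonnegative coefficient vector with at most $q$ nonzero entries. We assume Gaussian errors and linear independence of any $q+1$ columns. The weights either do not depend on the response or come from marginal regression, and an oracle may choose both tuning parameters. When $q\approx n^{c_1}$, $\log p\approx n^{c_3}$ and the required minimum signal is at most polynomial in $n$, no design works if $2c_1+c_3>1$, and some design works with unit weights if $2c_1+c_3<1$. When $p\approx n^a$ with $1<a<4/3$, the largest $q$ for which the nonnegative irrepresentable condition can hold on all supports with margin $1/2$ has order $n^{2/3}$. Without the sign constraint, uniform sign recovery forces $q=O(n^{1/2})$ once $p$ exceeds a constant multiple of $n\log n$. This last bound needs no margin and no eigenvalue bound, and holds at every signal strength.

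**KEYWORDS** Nonnegative estimation; adaptive elastic-net; irrepresentable condition; uniform variable selection; collinearity; lower bounds

## 1. Introduction

We work with the regression model

$$\mathbf y=\mathbf X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad\sigma>0, \tag{1}$$

in which $\mathbf X=(x_1,\dots,x_p)$ is a fixed $n\times p$ matrix and the support $S$ of $\beta^*$ has at most $q$ elements.

Whether the lasso finds $S$ is governed by the irrepresentable condition (Zhao and Yu 2006; Wainwright 2009). A ridge term can repair some failures (Jia and Yu 2010), and so can weights from marginal regression (Huang, Ma, and Zhang 2008). For nonnegative coefficients, Wu, Yang, and Liu (2014) and Wu and Yang (2014) used one-sided versions of the condition. Li, Yang, and Yang (2019) combined the sign constraint, the ridge term and marginal weights in the nonnegative adaptive elastic-net. They aimed at collinear designs with $q$ of order $n^{c_1}$ and $\log p$ of order $n^{c_3}$.

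The hypotheses of these results involve $S$, the object being sought. A guarantee that depends on the design alone must cover all sparse supports at once. For one support and a Gaussian design, about $q\log p$ observations suffice (Wainwright 2009). For all supports, the usual argument asks for correlations of order $1/q$ (Tropp 2004) and uses about $q^2\log p$ observations.

It is not clear from earlier work that this quadratic cost is necessary. The bounds of Welch (1974) and Alon (2009) show that small correlations are expensive. However, the irrepresentable condition can hold on every support with correlations arbitrarily close to one. Rauhut (2008) showed that recovery guarantees for greedy methods cannot be made uniform for random Fourier designs, which leaves other designs open. Chen et al. (2026) obtained a quadratic bound for sup-norm estimation under adversarial noise, a different problem. The sign constraint gives further reason for hope, since without noise it permits recovery from $2q+1$ observations for any $p$ (Donoho and Tanner 2005). We know of no lower bound for uniform selection on arbitrary designs that is polynomially larger than $q\log p$.

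This paper gives three results.

1. In ultra-high dimension, at polynomial signal strength, $q^2\log p$ observations are necessary up to powers of $\log n$. Collinearity, the sign constraint, the ridge term and marginal weights do not remove this cost, even together.
2. In moderate dimension the sign constraint breaks the quadratic barrier. Order $q^{3/2}$ observations suffice for nearly $q^2$ covariates, and the exponent $3/2$ is optimal for a fixed margin in the irrepresentable condition.
3. Without the sign constraint, order $\min(p/\log q,\ q^2)$ observations are necessary, whatever the margin and signal strength.

Sec. 2 defines uniform selection and reduces it to geometry. Sec. 3 states the lower bounds, and Sec. 4 constructs designs. Sec. 5 lists what remains open. The Appendix contains the proofs.

## 2. Methodology

Let $2\le q<p$. The letters $c,C$ denote positive absolute constants. Our standing assumption is

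**(C1)** $\|x_j\|^2=n$ for all $j$, and any $q+1$ columns are linearly independent.

It places no quantitative limit on collinearity. The estimator of Li, Yang, and Yang (2019) is $\hat\beta=(1+\lambda_2/n)\tilde\beta$, where

$$\tilde\beta\in\arg\min_{\beta\ge0}\Big\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_2\|\beta\|^2+\lambda_1\sum_j\hat\omega_j|\beta_j|\Big\}. \tag{2}$$

The *unconstrained estimator* minimizes the same criterion over $\mathbb R^p$. We allow two kinds of weights.

- *Fixed weights:* $\hat\omega_j=\omega_j>0$, chosen in any way from $\mathbf X$.
- *Marginal weights:* $\hat\omega_j=n/|x_j^T\mathbf y|$. In this case we put $\omega_j=1$ in the definitions below.

**Definition 1.** Let $b\ge1$. Estimator (2) is *$q$-uniform at level $b$* if the following holds for every $\beta^*\ge0$ with at most $q$ nonzero entries, all at least $b\sigma$. With probability at least $3/4$, some $\lambda_1,\lambda_2\ge0$ give a minimizer with support $S$. For the unconstrained estimator, the nonzero entries have arbitrary signs and magnitude at least $b\sigma$, and the sign vector must be recovered.

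The tuning parameters may depend on $\mathbf y$ and $\beta^*$. Our lower bounds therefore apply to every tuning rule.

Put $z_j=x_j/\omega_j$. For $|A|\le q$ and $j\notin A$, write the least squares regression of $z_j$ on $A$ as

$$z_j=\sum_{i\in A}\pi_{ji}(A)z_i+r_j(A),$$

and define its *slack* by $s_j(A)=1-\sum_{i\in A}\pi_{ji}(A)$.

**Definition 2.** With extrema taken over all such $j$ and $A$, let

$$\eta=\min s_j(A),\qquad \eta^*=\min\frac{s_j(A)\|z_j\|}{\|r_j(A)\|},\qquad \gamma=\max\sum_{i\in A}|\pi_{ji}(A)|.$$

We call $\eta$ the *margin* and $\eta^*$ the *normalized margin*.

The nonnegative irrepresentable condition holds on all supports when $\eta>0$, and then $\eta^*\ge\eta$. The two-sided condition holds on all supports and for all signs when $\gamma<1$.

**Theorem 1.** *Assume (C1), with fixed or marginal weights.*

*(a) If (2) is $q$-uniform at some level, then $\eta>0$.*

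*(b) If (2) is $q$-uniform at level $b$, then some submatrix of at least $p/(2n)$ columns has $\eta^*\ge1/(128bn^2)$.*

*(c) If the unconstrained estimator is $q$-uniform at some level, then $\gamma<1$.*

**Remark 1.** For marginal weights, (a) is exactly the condition for the plain nonnegative lasso. The ridge term and marginal weights can rescue particular coefficient vectors, but they cannot rescue all of them.

## 3. Statistical theory

We begin with ultra-high dimension.

**Theorem 2.** *Assume (C1), with fixed or marginal weights.*

*(a) Let $t\ge1$ be an integer. If $\eta^*>2^{-t}$, $q\ge40t$ and $p\ge q^{6t}$, then*

$$n\ge c\,\frac{q^2\log p}{t^3\log q}.$$

*(b) Put $L=\log(nb)$, and suppose that $q\ge CL$ and $\log p\ge CL\log q$. If (2) is $q$-uniform at level $b$, then*

$$n\ge c\,\frac{q^2\log p}{L^3\log q}. \tag{3}$$

**Remark 2.** The margin enters (a) only through its logarithm. This is essential under collinearity. An equicorrelated design with a fixed positive correlation already has margin of order $1/q$, so a bound in terms of $\eta q$ would say nothing about it.

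The next bound holds for every $p$, with a polynomial dependence on the margin.

**Theorem 3.** *Assume (C1). If $\eta>0$, then*

$$n\ge\Big(\frac{\eta}{45}\Big)^{3/2}\min\Big\{\frac{p}{\log_2q+2},\ q^{3/2}\Big\}. \tag{4}$$

Without the sign constraint, the exponent is larger and the margin disappears.

**Theorem 4.** *Assume (C1). If $\gamma\le1$, then*

$$n\ge\min\Big\{\frac{p}{2\log_2q+4},\ \frac{q^2}{512}\Big\}. \tag{5}$$

*If also $q\ge80$ and $p\ge q^4$, then $n\ge cq^2\log p/\log q$. In particular, these bounds hold whenever the unconstrained estimator, with fixed or marginal weights, is $q$-uniform at some level.*

**Remark 3.** Take unit weights and suppose that $\sum_i|\pi_{ji}(A)|>1$. Consider the vector in the span of the columns in $A$ whose inner products with them are $\operatorname{sgn}\pi_{ji}(A)$. It is more correlated with $x_j$ than with any column in $A$ (Tropp 2004). Thus (5) holds for every matrix satisfying (C1) on which orthogonal matching pursuit chooses only correct columns for all noiseless $q$-sparse signals.

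## 4. Construction of designs

A nonnegative design can afford large negative correlations, provided they do not create sparse linear dependencies. We start from a classical code with this asymmetry and remove the dependencies by random thinning.

Let $\ell$ be an odd prime. An elliptic quadric in projective three-space over $\mathbb F_\ell$ has $\ell^2+1$ points, and every plane contains either $1$ or $\ell+1$ of them (see Calderbank and Kantor 1986). Let $\mathcal D\subset\mathbb F_\ell^4$ be the set of the $(\ell-1)(\ell^2+1)$ nonzero vectors representing these points.

1. For $v,v'\in\mathbb F_\ell^4$, set
$$Y_{vv'}=\frac1{|\mathcal D|}\sum_{\xi\in\mathcal D}\exp\{2\pi\mathrm i\,\xi^T(v-v')/\ell\}. \tag{6}$$
2. Keep each $v$ independently with probability $c/\log\ell$.
3. Factor the retained principal submatrix as $\mathbf X^T\mathbf X/n$.

**Theorem 5.** *Let $p>q\ge C$, and suppose that either*

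*(a) $n\ge Cq^2\log p$, or*

*(b) $n\ge Cq^{3/2}$ and $p\le cq^2/\log q$.*

*Then there is a centered design satisfying (C1) with $\eta\ge1/2$ for unit weights. On this design, take $\lambda_1=8\sigma\sqrt{n\log p}$ and $\lambda_2=0$. For every $q$-sparse $\beta^*\ge0$ whose nonzero entries are at least $16\sigma\sqrt{q\log p/n}$, the minimizer of (2) is unique and has support $S$ with probability at least $1-1/p$. In particular, (2) is $q$-uniform at level $1$.*

Part (a) is the standard coherence argument, included for comparison. Part (b) is the new construction. Combining Theorems 2–5 gives the following thresholds.

**Corollary 1.** *Fix $c_1,c_3,K>0$. Let $q=\lfloor n^{c_1}\rfloor$, $p=\lfloor\exp(n^{c_3})\rfloor$ and $1\le b\le n^K$, with $n$ large. If $2c_1+c_3>1$, no design satisfying (C1) makes (2) $q$-uniform at level $b$, with fixed or marginal weights. If $2c_1+c_3<1$, some design does so with unit weights.*

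**Corollary 2.** *Let $p=\lfloor n^a\rfloor$ with fixed $1<a<4/3$, and let $n$ be large. Among designs satisfying (C1), the largest $q$ compatible with $\eta\ge1/2$ has order $n^{2/3}$. Estimator (2) can be $q$-uniform at this order. The unconstrained estimator, with fixed or marginal weights, can be $q$-uniform only if $q\le23\sqrt n$.*

**Remark 4.** Theorem 2 of Li, Yang, and Yang (2019) allows, for example, $c_1=0.6$ and $c_3=0.1$, under hypotheses that depend on $\beta^*$. Corollary 1 shows that at these exponents every design satisfying (C1) defeats their estimator on some sparse nonnegative vector, even though all its nonzero entries are at least $\sigma$.

## 5. Concluding remarks

For fixed or marginal weights and polynomial signal strength, uniform selection in ultra-high dimension has the boundary $2c_1+c_3=1$. In moderate dimension, nonnegativity permits sparsity $n^{2/3}$, while the unconstrained estimator stops at order $n^{1/2}$.

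These are limits of the estimators studied here. Thresholding, or weights computed from a consistent pilot estimator, can work under restricted eigenvalue conditions (van de Geer, Bühlmann, and Zhou 2011), which can hold on all supports with $n$ of order $q\log p$. Our results show that marginal regression cannot replace such a pilot in a uniform guarantee.

We have not proved (4) without its dependence on the margin. We have also not determined the logarithmic factors, or the transition from exponent $3/2$ to exponent $2$ as $p$ grows beyond $q^2$.

## Appendix: Proofs of theorems

Let $G$ be the Gram matrix of the $z_j$. Let $u(A)$ be the vector in the span of $\{z_i:i\in A\}$ with $\langle u(A),z_i\rangle=1$ for $i\in A$. Then $s_j(A)=1-\langle u(A),z_j\rangle$, and for $l\notin A$,

$$u(A\cup l)=u(A)+s_l(A)\,r_l(A)/\|r_l(A)\|^2. \tag{A.1}$$

Taking inner products with $z_j$ gives, for $i\in S$ and $j\notin S$,

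$$s_j(S)=s_j(S\setminus i)-\pi_{ji}(S)\,s_i(S\setminus i). \tag{A.2}$$

Reading off the coefficient of each $z_i$ in (A.1) gives

$$u(S)=\sum_{i\in S}\frac{s_i(S\setminus i)}{\|r_i(S\setminus i)\|^2}\,z_i. \tag{A.3}$$

The first lemma extends the failure argument of Zhao and Yu (2006) and Wainwright (2009).

**Lemma 1.** *Let $j\notin S$, and suppose that $\pi_i=\pi_{ji}(S)\ge0$ for all $i\in S$ and $s=s_j(S)\le1/2$. Suppose that a minimizer, constrained or not, is positive on $S$ and zero elsewhere. For marginal weights, suppose also that $\tau_i=x_i^T\mathbf y>0$ for $i\in S$. Then*

$$\langle r_j(S),\varepsilon\rangle\le6\max(s,0)\,\|z_j\|\,\|\mathbf y\|.$$

*Proof.* Put $e=\mathbf y-\mathbf X\tilde\beta$. Comparison with $\beta=0$ gives $\|e\|\le\|\mathbf y\|$. Let

$$N=\langle r_j(S),\varepsilon\rangle,\qquad P=\sum_i\pi_i\langle z_i,e\rangle\le\|z_j\|\|\mathbf y\|.$$

Since $r_j(S)$ is orthogonal to the columns in $S$, we have $\langle z_j,e\rangle=P+N$. We may assume $N>0$. The KKT conditions give $2x_i^Te\ge\lambda_1\hat\omega_i$ for $i\in S$, and $2x_j^Te\le\lambda_1\hat\omega_j$.

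For fixed weights, put $\lambda=\lambda_1/2$. Then $P\ge\lambda(1-s)$ and $P+N\le\lambda$. Hence $s>0$ and $N\le2sP$.

For marginal weights, put $\lambda=n\lambda_1/2$ and $T=\sum_i\pi_i\tau_i>0$. Then $x_j^T\mathbf y=T+N>0$, so $(P+N)(T+N)\le\lambda$. By Cauchy–Schwarz,

$$PT\ge\lambda\Big(\sum_i\pi_i/\tau_i\Big)\Big(\sum_i\pi_i\tau_i\Big)\ge\lambda(1-s)^2.$$

Hence $s>0$ and $N\le P\{(1-s)^{-2}-1\}\le6sP$. ∎

**Proof of Theorem 1.** (a) Suppose that $s_j(S)\le0$, and choose such a pair with $|S|$ minimal. By (A.2), every $\pi_{ji}(S)$ is positive.

The point of $\operatorname{conv}\{x_i:i\in S\}$ nearest the origin is nonzero and has positive inner product with every $x_i$, $i\in S$. Perturbing its coefficients gives a strictly positive $\beta^0_S$ for which $\mathbf X_S^T\mathbf X_S\beta^0_S$ is strictly positive. Take $\beta^*_S=K\beta_S^0$. As $K\to\infty$, all $\tau_i$ are positive with probability tending to one. On that event Lemma 1 shows that correct selection requires $\langle r_j(S),\varepsilon\rangle\le0$. So its probability is at most $1/2+o(1)$, a contradiction.

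(c) Suppose that $\sum_i|\pi_{ji}(S)|\ge1$. Change the signs of columns in $S$ so that all $\pi_{ji}(S)\ge0$. This leaves the weights unchanged, and the preceding paragraph applies.

(b) Every column has an entry of absolute value at least one. Hence there is a set $U$ of at least $p/(2n)$ columns that have such an entry in the same row and with the same sign. Let $(j,S)$ attain the normalized margin $\eta^*$ within $U$. We may assume $\eta^*\le1/2$, so that $s_j(S)\le1/2$.

All slacks are positive by (a). If $\pi_{ji}(S)<0$, deleting $i$ would decrease the slack by (A.2) and would not shorten the residual. This contradicts minimality, so all $\pi_{ji}(S)\ge0$.

For fixed weights put $v=0$. For marginal weights put $v=nG_{SS}^{-1}\mathbf 1$, which is nonnegative by (A.3). In the latter case the common row gives

$$n\mathbf 1^Tv=\|\mathbf X_Sv\|^2\ge(\mathbf 1^Tv)^2,$$

so $\|\mathbf X_Sv\|\le n$.

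Take $\beta_S^*=b\sigma(\mathbf 1+5qv)$. With probability at least $15/16$, $\|\varepsilon\|\le4\sigma\sqrt n$. On this event $\|\mathbf y\|\le10b\sigma n^2$, and for marginal weights $\tau_i\ge4qnb\sigma-4n\sigma>0$. By Lemma 1, correct selection then requires a standard normal variable to be at most $60bn^2\eta^*$. The normal density is at most $0.4$, so

$$3/4\le1/16+1/2+24bn^2\eta^*.$$

This proves (b). ∎

The next lemma is a moment bound of the kind due to Sidel'nikov (1971) and Welch (1974); see also Alon (2009).

**Lemma 2.** *Let $1/q\le\mu\le1/5$ and $M\ge q^3$. If $M$ unit vectors in $\mathbb R^n$ have pairwise inner products at most $\mu$, then $n\ge\log M/(120\mu^2\log q)$.*

*Proof.* Let $k=\lfloor\log M/(3\log q)\rfloor$. Then $k\ge\max\{1,\log M/(6\log q)\}$ and $1/M\le\mu^{2k+1}$. Let $g$ be the inner product of two independent uniform draws from the vectors.

Entrywise powers of a Gram matrix are positive semidefinite, so $Eg^{2k+1}\ge0$. The positive part of $g$ contributes at most $2\mu^{2k+1}$ to this moment. Hence $E|g|^{2k+1}\le4\mu^{2k+1}$, and $Eg^{2k}\le4\mu^{2k}$.

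The $k$th entrywise power of the Gram matrix has rank at most $\binom{n+k-1}{k}\le\{e(n+k)/k\}^k$. Every symmetric matrix $R$ satisfies

$$(\operatorname{tr}R)^2\le\operatorname{rank}(R)\,\|R\|_F^2. \tag{A.4}$$

It follows that $k/\{e(n+k)\}\le4\mu^2$, and so $n\ge k/(20\mu^2)$. ∎

**Proof of Theorem 2.** (a) Put $d=\lfloor q/t\rfloor\ge40$, $\mu=8/d$ and $M=\lfloor p^{1/(2t)}\rfloor\ge q^3$. For $l\notin D$, define

$$m_l(D)=\frac{s_l(D)}{\|r_l(D)\|},\qquad e_l(D)=\frac{r_l(D)}{\|r_l(D)\|}.$$

By assumption, $m_l(D)>2^{-t}m_l(\emptyset)$ whenever $|D|\le q$.

Let $|D|\le q-d$, and let $U$ be disjoint from $D$ with $|U|\ge M^2$. We claim that one of the following holds.

- (i) Among the $e_l(D)$, $l\in U$, there are $M$ with pairwise inner products at most $\mu$.
- (ii) There are $D'\supset D$ and $U'\subset U\setminus D'$ with $|D'|\le|D|+d$ and $|U'|\ge|U|/M^2$, such that $m_l(D')\le m_l(D)/2$ for all $l\in U'$.

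Write $m_l,e_l$ for the values at $D$. Call $j,l$ neighbors if $\langle e_j,e_l\rangle>\mu$.

Let $A$ be a nonempty set of at most $d$ neighbors of $j$, and put $\Delta=u(D\cup A)-u(D)$. This is the component of $u(D\cup A)$ orthogonal to the columns in $D$. By (A.3), $\Delta=\sum_{l\in A}\alpha_le_l$ with $\alpha_l>0$. Moreover $\langle\Delta,e_l\rangle=m_l$ for $l\in A$, and $\langle\Delta,e_j\rangle\le m_j$ because $s_j(D\cup A)>0$. Therefore

$$\mu\sum_{l\in A}\alpha_l\le m_j,\qquad \|\Delta\|^2=\sum_{l\in A}\alpha_lm_l\le\frac{m_j}{\mu}\max_{l\in A}m_l. \tag{A.5}$$

For $A=\{l\}$ we have $\alpha_l=m_l$, so every neighbor satisfies $m_l\le m_j/\mu$.

Now repeatedly pick the remaining $j\in U$ with smallest $m_j$, and remove it with its neighbors. If there are at least $M$ picks, (i) holds. Otherwise some pick $j$ has at least $|U|/(2M)$ neighbors with $m_j\le m_l\le m_j/\mu$. At most $d$ dyadic intervals cover this range. So there are $a\ge m_j$ and a set $V$ of neighbors of $j$ with

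$$a\le m_l<2a\quad(l\in V),\qquad |V|\ge\frac{|U|}{2Md}\ge2d.$$

Choose distinct $l_1,\dots,l_d\in V$ successively, with $l_i$ maximizing $m_l(D_i)$ over $V\setminus D_i$, where $D_i=D\cup\{l_1,\dots,l_{i-1}\}$. The increments in (A.1) are orthogonal, so (A.5) gives

$$\sum_{i=1}^dm_{l_i}(D_i)^2\le2a^2/\mu=da^2/4.$$

For some $i$, the maximum $m_{l_i}(D_i)$ is thus at most $a/2$. Take $D'=D_i$ and $U'=V\setminus D_i$. Then $|U'|\ge|U|/(4Md)\ge|U|/M^2$, and (ii) holds. This proves the claim.

Start with $D=\emptyset$ and all $p\ge M^{2t}$ columns. If (ii) occurred $t$ times in succession, some $l$ would have $m_l(D)\le2^{-t}m_l(\emptyset)$ with $|D|\le q$, a contradiction. So (i) occurs at some stage. Lemma 2, with $d\ge q/(2t)$ and $\log M\ge\log p/(4t)$, proves (a).

(b) Apply (a) to the submatrix from Theorem 1(b), with $t=\lceil\log_2(256bn^2)\rceil$, which has order $L$. For $C$ large, $q\ge40t$ and the submatrix has at least $p/(2n)\ge\sqrt p\ge q^{6t}$ columns. ∎

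**Proof of Theorem 3.** Fix $j\notin S$ with $1\le|S|\le q$. Let $A\subset S$ be the support of the nonnegative least squares regression of $z_j$ on $S$. Its coefficients are $\pi_{ji}(A)\ge0$, with sum at most $1-\eta$. Its residual has nonpositive inner product with every $z_l$, $l\in S$. Taking inner products with $\sum_{l\in S}z_l$ gives

$$\sum_{l\in S}G_{jl}\le(1-\eta)\max_{i\in S}\sum_{l\in S}G_{il}. \tag{A.6}$$

Here the maximum is positive because $G_{SS}$ is positive definite. With $S=\{l\}$, (A.6) shows that the correlation of $z_j$ and $z_l$ is at most $\|z_l\|/\|z_j\|$.

Put $j$ in class $i$ if $2^i\le\|z_j\|<2^{i+1}$. Retain the classes in the most populous residue of $i$ modulo $\lceil\log_2q\rceil+1$. This leaves $m\ge p/(\log_2q+2)$ columns. Correlations between different retained classes are at most $1/q$.

Within one class, rescale all norms by a common factor to lie in $[1,2)$. Let $\theta\ge0$ be the largest sum of at most $q$ off-diagonal entries in a row of its Gram matrix. By (A.6), $\theta\le(1-\eta)(4+\theta)$, so $\theta\le4/\eta$. Consequently, in the correlation matrix $R$ of the retained columns, any $q$ or fewer positive off-diagonal entries of a row sum to at most $K=5/\eta$.

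We finish with a cubic trace argument. The exponent it produces is that of Balla's bound for spherical codes, obtained in his solution of Tietäväinen's conjecture.

Split the positive off-diagonal part of $R$ as $P_1+P_2$, where $P_1$ contains the entries above $K/q$. There are fewer than $q$ of these in each row, so $\|P_1\|_{\rm op}\le K$. Also $\|P_2\|_F\le Km/q$. In the Schatten 3-norm, $Q=I+P_1+P_2$ therefore satisfies

$$\|Q\|_{S_3}\le K(2m^{1/3}+m/q).$$

The matrix $N=Q-R$ has nonnegative entries, so $\operatorname{tr}N^3\ge0$. Since $N\preceq Q$, the cubes of its positive eigenvalues sum to at most $\|Q\|_{S_3}^3$. Thus $\|N\|_{S_3}^3\le2\|Q\|_{S_3}^3$, and $\|R\|_{S_3}\le3\|Q\|_{S_3}$. As $R$ has rank at most $n$, Hölder's inequality gives

$$m=\operatorname{tr}R\le3Kn^{2/3}(2m^{1/3}+m/q).$$

Hence $n^{2/3}\ge(\eta/45)\min(m^{2/3},q)$. ∎

**Proof of Theorem 4.** The bound (5) is trivial for $q<4$, so let $q\ge4$. Order the columns so that $\|z_1\|\ge\dots\ge\|z_p\|$. For $|A|\le q-1$ and $j\notin A$, put

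$$f_j(A)=r_j(A)/\|r_j(A)\|^2,\qquad h_j(A,l)=\langle f_j(A),z_l\rangle.$$

Then $h_j(A,l)$ equals $1$ for $l=j$, equals $0$ for $l\in A$, and equals $\pi_{lj}(A\cup j)$ otherwise. In all cases $|h_j(A,l)|\le1$.

*Step 1: an inequality for the longest column.* We claim that for $T\subset\{j+1,\dots,p\}$ with $|T|\le q$,

$$\sum_{l\in T}|h_j(T\setminus l,l)|\le2. \tag{A.7}$$

Let $\Theta$ be the inverse Gram matrix on $T\cup j$. Since $\pi_{jl}(T)=-\Theta_{jl}/\Theta_{jj}$, the hypothesis gives $\sum_{l\in T}|\Theta_{jl}|\le\Theta_{jj}$. Likewise $h_j(T\setminus l,l)=-\Theta_{jl}/\Theta_{ll}$.

The number $1/\Theta_{ll}$ is the squared distance from $z_l$ to the span of the other columns in $T\cup j$. Hence

$$1/\Theta_{ll}\le\|z_l+\operatorname{sgn}(\Theta_{jl})z_j\|^2\le2G_{jj}+2\operatorname{sgn}(\Theta_{jl})G_{jl}.$$

Multiplying by $|\Theta_{jl}|$ and summing proves (A.7):

$$\sum_{l\in T}\frac{|\Theta_{jl}|}{\Theta_{ll}}\le2\Big(\Theta_{jj}G_{jj}+\sum_{l\in T}\Theta_{jl}G_{lj}\Big)=2.$$

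*Step 2: averaging the residuals.* Fix $j<p$ and a probability distribution $\nu$ on $\{j+1,\dots,p\}$. Draw $l_1,\dots,l_q$ independently from $\nu$, and let $A_i=\{l_k:k\ne i\}$. If $l_i$ is repeated, then $h_j(A_i,l_i)=0$. So (A.7) gives $\sum_i|h_j(A_i,l_i)|\le2$.

By exchangeability, $E|h_j(A_q,l_q)|\le2/q$. Since $l_q$ is independent of $A_q$, some set $A$ has $\sum_l\nu_l|h_j(A,l)|\le2/q$. This holds for every $\nu$. The minimax theorem for finite games now supplies a random set $A\subset\{j+1,\dots,p\}$, of size at most $q-1$, such that

$$E|h_j(A,l)|\le2/q\qquad\text{for every }l>j.$$

For $j=p$, take $A=\emptyset$. Define $g_j=Ef_j(A)$ and $a_j=E\|r_j(A)\|^{-2}$. Because $\gamma\le1$,

$$g_j=a_j\Big(z_j-\sum_{l>j}b_{jl}z_l\Big),\qquad\sum_{l>j}|b_{jl}|\le1. \tag{A.8}$$

Also $\langle g_j,z_j\rangle=1$, and $|\langle g_j,z_l\rangle|$ is at most $2/q$ for $l>j$ and at most $1$ for all $l$.

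*Step 3: near-orthogonality.* By (A.8), $\|g_j\|^2\ge a_j(1-2/q)\ge a_j/2$. For $i<j$, expanding either $g_j$ or $g_i$ gives $|\langle g_i,g_j\rangle|\le\min(4a_j/q,\,2a_i)$. Thus

$$\frac{|\langle g_i,g_j\rangle|}{\|g_i\|\|g_j\|}\le\min\Big\{\frac8q\sqrt{\frac{a_j}{a_i}},\ 4\sqrt{\frac{a_i}{a_j}}\Big\}.$$

Retain the indices for which $\lfloor\log_4a_j\rfloor$ lies in the most populous residue class modulo $\lceil\log_2q\rceil+1$. For two retained indices, either $a_j/a_i<4$ or $a_j/a_i>q^2$. We obtain $m\ge p/(\log_2q+2)$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $16/q$ in absolute value.

By (A.4), $n\ge m/(1+256m/q^2)$, which implies (5). If $q\ge80$ and $p\ge q^4$, then $m\ge p^{3/4}\ge q^3$, and Lemma 2 gives the second bound. The last assertion follows from Theorem 1(c). ∎

**Proof of Theorem 5.** We construct designs with $\eta\ge1/2$ and $\mathbf X_A^T\mathbf X_A/n\succeq I/3$ for $|A|\le q+1$, and then verify recovery.

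*Design (a).* Choose the columns independently and uniformly from the sphere of radius $\sqrt n$ in $\mathbf 1^\perp$. By spherical concentration and a union bound, with positive probability all correlations are at most $1/(4q)$ in absolute value. Diagonal dominance gives eigenvalues at least $3/4$ and $\gamma\le1/3$. Hence $\eta\ge2/3$.

*Design (b), Step 1: the full matrix.* Put $c_0=10^{-6}$. By Bertrand's postulate, choose a prime $\ell$ of order $\sqrt q$ with $q+1\le c_0\ell^2$. The matrix $Y$ in (6) is real and positive semidefinite, with unit diagonal and rank less than $\ell^3$.

If the plane $(v-v')^\perp$ contains $k$ points of the quadric, the sum in (6) equals $\ell k-(\ell^2+1)$. Therefore

$$Y=(1-\mu)I+\mu\mathbf 1\mathbf 1^T-B,\qquad\mu=\frac1{\ell^2+1}, \tag{A.9}$$

where $\kappa B$ is the adjacency matrix of a graph and $\kappa=|\mathcal D|/\ell^2\in[\ell-1,\ell]$. Since $B$ has nonnegative entries and $Y\succeq0$,

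$$\|B_{UU}\|_{\rm op}\le1+\mu|U|\le3\qquad\text{whenever }|U|\le2\ell^2. \tag{A.10}$$

Call $S$ *bad* if $|S|\le c_0\ell^2$ and $\|B_{SS}\|_{\rm op}>1/2$. We show that thinning destroys all bad sets. The argument encodes part of each bad set by a short sample, in the spirit of Kleitman and Winston (1982).

*Step 2: a large level set.* Let $S$ be bad, and let $w$ be a nonnegative unit leading eigenvector of $B_{SS}$, extended by zero. Then $Bw\ge w/2$ entrywise, and $\|w\|_1\le\sqrt{c_0}\,\ell\le\kappa$.

Let $w'$ consist of the entries of $w$ that are at least $\ell^{-1/4}$. There are at most $\sqrt\ell$ of them, so $w'^TBw'\le\sqrt\ell/\kappa\le1/8$ for large $\ell$. By (A.10),

$$3/8\le(w-w')^TB(w+w')\le6\|w-w'\|.$$

The entries below $25/\ell$ have norm at most $25\sqrt{c_0}<1/32$. Hence the entries in $[25/\ell,\ell^{-1/4})$ have norm at least $1/32$. There are at most $\log_2\ell$ levels $t=2^i\cdot25/\ell<\ell^{-1/4}$ with $i\ge0$. For one of them, the set $U=\{v:t\le w_v<2t\}\subset S$ satisfies

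$$|U|\ge k_t:=\frac1{4096\,t^2\log_2\ell}.$$

*Step 3: encoding.* Let $W^*=\{v:(Bw)_v\ge t/8\}$. By (A.10), any subset of $W^*$ with at most $\ell^2$ elements has at most $576/t^2$ elements. Since $576/t^2<\ell^2$, it follows that $|W^*|\le576/t^2$.

Make $R=\lceil120\log\ell/t\rceil$ independent draws. Each equals $v$ with probability $w_v/\kappa$ and is blank with the remaining probability. The number of draws adjacent to a vertex $v$ is binomial with mean $R(Bw)_v$. Let $W$ be the set of vertices adjacent to at least $Rt/4$ draws.

By Chernoff's bounds, a given vertex of $U$ is missed, or a given vertex outside $W^*$ is included, with probability at most $e^{-Rt/24}\le\ell^{-5}$. There are $\ell^4$ vertices, so some sequence of draws gives $U\subset W\subset W^*$.

Let $\mathcal W_t$ be the family of all sets of size at most $576/t^2$ obtained by this rule from any sequence of length $R$. It does not depend on $S$ or $w$. For large $\ell$, uniformly in $t<\ell^{-1/4}$,

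$$\log|\mathcal W_t|\le R\log(\ell^4+1)\le k_t/2.$$

We have shown that every bad set has at least $k_t$ points in some $W\in\mathcal W_t$, for some level $t$.

*Step 4: thinning.* Keep each vertex with probability $(576\cdot4096\,e^2\log_2\ell)^{-1}$. The number kept in a given $W\in\mathcal W_t$ has mean at most $k_t/e^2$, so it reaches $k_t$ with probability at most $e^{-k_t}$. The probability of retaining a bad set is thus at most $\sum_te^{-k_t/2}$. This tends to zero because $k_t\ge\sqrt\ell/(4096\log_2\ell)$.

With probability tending to one, at least $c\ell^4/\log\ell$ vertices are kept. Fix an outcome with both properties and use $p$ of its vertices. For $n\ge\ell^3$, their Gram matrix can be realized by vectors in $\mathbf 1^\perp\subset\mathbb R^n$, which we scale to length $\sqrt n$.

By (A.9), $Y_{AA}\succeq(1/2-\mu)I\succeq I/3$ for every retained $A$ with $|A|\le q+1$. We prove $s_j(A)\ge1/2$ for $|A|\le q$ by induction on $|A|$. The induction hypothesis and (A.3) give $\alpha=Y_{AA}^{-1}\mathbf 1\ge0$. All off-diagonal entries of $Y$ are at most $\mu$, so

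$$1-s_j(A)=\sum_{i\in A}Y_{ji}\alpha_i\le\mu\,\mathbf 1^TY_{AA}^{-1}\mathbf 1\le3\mu q\le1/2.$$

*Recovery.* For either design, put $\lambda=\lambda_1/2$. Consider the vector supported on $S$ with

$$\tilde\beta_S=\beta_S^*+G_{SS}^{-1}\mathbf X_S^T\varepsilon-\lambda G_{SS}^{-1}\mathbf 1.$$

By Gaussian tail bounds, with probability at least $1-1/p$,

$$\langle r_j(S),\varepsilon\rangle<\lambda/2\quad(j\notin S),\qquad (G_{SS}^{-1}\mathbf X_S^T\varepsilon)_i\ge-2\sigma\sqrt{3\log p/n}\quad(i\in S).$$

Also $\lambda\|G_{SS}^{-1}\mathbf 1\|_\infty\le12\sigma\sqrt{q\log p/n}$. On this event $\tilde\beta_S$ is strictly positive, and $x_i^T(\mathbf y-\mathbf X\tilde\beta)=\lambda$ for $i\in S$. For $j\notin S$,

$$x_j^T(\mathbf y-\mathbf X\tilde\beta)=\lambda\{1-s_j(S)\}+\langle r_j(S),\varepsilon\rangle<\lambda.$$

These are the KKT conditions. All minimizers have the same fitted vector, so the strict inequalities and the full rank of $\mathbf X_S$ give uniqueness. ∎
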